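\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\Ph}{\widehat{\mathcal{P}}}
\newcommand{\Pd}{\mathcal{P}^{d}}
\newcommand{\vs}{\varsigma}
\newcommand{\oz}{\overline{\zeta}}
\newcommand{\ov}{\overline{v}}
\newcommand{\ou}{\overline{u}}
\newcommand{\os}{\overline{\varsigma}}

\begin{document}
\title[Two squares and a non-convex variational problem]
{A two-squares identity for a non-convex variational problem in elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Voisei and Z\u{a}linescu corrected a theorem of Gao and Ogden on the extrema
of a non-convex elastic energy and of its dual. We derive the corrected result
from one algebraic identity, which writes the difference of the two energy
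densities as a weighted sum of two squares. The same computation shows that
each extremum is attained at a single point, and gives the exact ranges on
which the two non-global dual extrema hold.
\end{abstract}

\maketitle

\section{Introduction}

Triality theory, which builds on the complementary energy of Gao and Strang
\cite{GS}, aims to classify the critical points of a non-convex functional by
means of a dual functional. Gao and Ogden applied it to a shear problem of
nonlinear elasticity in \cite[Th.~4]{GO}. Voisei and Z\u{a}linescu showed that
this theorem is false as stated and established a correct version,
\cite[Prop.~4]{VZ}. Their proof first studies the critical points and minimax
values of an auxiliary function of two variables, and then analyzes the primal
and dual densities case by case, with variation tables for the latter. They
treat a related problem by the same method in \cite{VZ2}.

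In this note we prove all of \cite[Prop.~4]{VZ} (see Theorem~\ref{main}) by
reading signs in the identity (\ref{gap}) and its special case (\ref{fac}).
The proof uses no saddle function, convexity or minimax inequality, and neither
density is differentiated. From \cite{VZ} we keep the notation, the location
of the roots of a cubic by monotonicity, and the plan of integrating pointwise
relations.

Completing squares is not a new idea in this subject. Xia, Sheu, Fang and Xing
\cite[Lemma~3]{XSFX} use it to recognize the global minimizer of a
finite-dimensional double-well function. Moreover, our two squares are the
slacks in the saddle inequalities of \cite[Th.~1]{VZ}. What we add is the use
of the exact identity in the region where the squares have weights of opposite
signs. At a root of the cubic they acquire a common factor, so the formula
which gives the global extrema gives the other two as well.

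Section~\ref{s2} contains the identity and Section~\ref{s3} the main result.
Section~\ref{s4}, on which the main result does not depend, gives short proofs
of the counterexamples to \cite[Th.~4]{GO} and of \cite[Th.~1]{VZ}.
Section~\ref{s5} is a summary.

\section{An elementary identity}\label{s2}

Let $\alpha,\mu,\nu>0$, $\sigma\in\R$ and $\beta:=\alpha\mu-\sigma$ (the
parameter $\tau$ of \cite{VZ} is $-\beta$). For $u\in\R$ and $\vs\ne-\mu$ the
primal and dual densities are
\[
p(u):=\tfrac12\mu u^2+\tfrac12\nu\left(\tfrac12u^2-\alpha u\right)^2-\sigma u,
\qquad
h(\vs):=-\frac12\left(\frac{(\sigma+\alpha\vs)^2}{\vs+\mu}
+\frac{\vs^2}{\nu}\right).
\]
We also set
\begin{gather*}
\vs_u:=\nu\left(\tfrac12u^2-\alpha u\right),\qquad
u_\vs:=\frac{\sigma+\alpha\vs}{\vs+\mu}=\alpha-\frac{\beta}{\vs+\mu},\\
f(t):=\left(\frac{2t}{\nu}+\alpha^2\right)(t+\mu)^2,\qquad
\rho:=-\frac{\mu+\nu\alpha^2}{3},\qquad
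\eta:=\frac{(\nu\alpha^2-2\mu)^3}{27\nu}.
\end{gather*}

\begin{lemma}\label{id}
For all $u\in\R$ and $\vs\ne-\mu$,
\begin{equation}\label{gap}
2\bigl(p(u)-h(\vs)\bigr)=\nu^{-1}(\vs-\vs_u)^2+(\vs+\mu)(u-u_\vs)^2 .
\end{equation}
If $\os\ne-\mu$ satisfies $f(\os)=\beta^2$ and $\ou:=u_{\os}$, then
$\vs_{\ou}=\os$ and
\begin{equation}\label{fac}
2\bigl(p(\ou)-h(\vs)\bigr)=(\vs-\os)^2\,\frac{\vs+2\os-3\rho}{\nu(\vs+\mu)} .
\end{equation}
\end{lemma}

\begin{proof}
The right side of (\ref{gap}) expands to
\[
\bigl[\nu^{-1}\vs_u^2-\vs(u^2-2\alpha u)+(\vs+\mu)u^2-2(\sigma+\alpha\vs)u\bigr]
+\bigl[\nu^{-1}\vs^2+(\vs+\mu)u_\vs^2\bigr].
\]
In the first bracket the multiples of $\vs$ cancel, leaving $2p(u)$. The second
bracket is $-2h(\vs)$.

The equation $f(\os)=\beta^2$ says that $\nu(\ou-\alpha)^2=2\os+\nu\alpha^2$,
that is, $\vs_{\ou}=\os$. Also
\[
(\vs+\mu)(\ou-u_\vs)=(\vs+\mu)(\ou-\alpha)+\beta=(\vs-\os)(\ou-\alpha).
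\]
So for $u=\ou$ the right side of (\ref{gap}) is
\[
(\vs-\os)^2\left(\frac1\nu+\frac{(\ou-\alpha)^2}{\vs+\mu}\right)
=(\vs-\os)^2\,\frac{\vs+\mu+2\os+\nu\alpha^2}{\nu(\vs+\mu)}.\qedhere
\]
\end{proof}

The next lemma supplies the roots and the sign of the numerator in (\ref{fac}).
Inequality (\ref{third}) is a case of the classical bounds for the critical
points of a polynomial with real roots (see \cite{Pe}).

\begin{lemma}\label{roots}
Let $2\mu<\nu\alpha^2$ and $\beta\neq0$. The equation $f(\vs)=\beta^2$ has
exactly one root $\os_1>-\mu$. If $\beta^2>\eta$ it has no other real root. If
$\beta^2<\eta$ its other roots satisfy
$-\mu>\os_2>\rho>\os_3>-\frac12\nu\alpha^2$ and
\begin{equation}\label{third}
\os_2+2\os_3<3\rho<\os_3+2\os_2 .
\end{equation}
Each $\os_i$ is a continuous function of $\beta^2$.
\end{lemma}

\begin{proof}
We have $-\frac12\nu\alpha^2<\rho<-\mu$ and
\[
f'(t)=6\nu^{-1}(t+\mu)(t-\rho),\qquad
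f(-\tfrac12\nu\alpha^2)=f(-\mu)=0,\qquad f(\rho)=\eta .
\]
Hence $f\le\eta$ on $(-\infty,-\mu]$, and $f$ is a homeomorphism from
$(-\mu,\infty)$ onto $(0,\infty)$ and from each of $(\rho,-\mu)$ and
$(-\frac12\nu\alpha^2,\rho)$ onto $(0,\eta)$. This leaves only (\ref{third}).
Put $d_i:=|\os_i-\rho|$. The logarithmic derivative of $f-\beta^2$ vanishes at
$\rho$, so $1/d_3=1/d_1+1/d_2$. Since $d_1>d_2$, we get $d_3<d_2<2d_3$. Thus
$d_2-2d_3<0<2d_2-d_3$, which is (\ref{third}).
\end{proof}

\section{Application to the variational problem}\label{s3}

Let $0<a<b$, $\tau_\theta>0$ and $\Leb^q:=\Leb^q(a,b)$. Now
$\sigma(r):=b^2\tau_\theta r^{-2}$ depends on $r\in[a,b]$, and therefore so do
$\beta$, $p$, $h$ and $u_\vs$; we omit this variable. The energy and its dual
are\footnote{The first of the two expressions for $\Ph$ in \cite{VZ} has
$\sigma v$ where $\sigma rv$ is meant. We use the second, as do the proofs
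there.}
\[
\Ph(v):=2\pi\int_a^b p(rv)\,r\,dr\quad(v\in\Leb^4),\qquad
\Pd(\zeta):=2\pi\int_a^b h(\zeta)\,r\,dr\quad(\zeta\in A_1),
\]
where
\[
A_1:=\{\zeta\in\Leb^2\mid \zeta\ne-\mu\text{ a.e.},\
\beta^2/(\zeta+\mu)\in\Leb^1\}.
\]
This is the set of all $\zeta\in\Leb^2$ for which $h(\zeta)$ is integrable,
because
\begin{equation}\label{hexp}
-2h(\zeta)=\frac{\beta^2}{\zeta+\mu}-2\alpha\beta+\alpha^2(\zeta+\mu)
+\nu^{-1}\zeta^2 .
\end{equation}
Inequalities between elements of $\Leb^2$ are understood almost everywhere.

\begin{theorem}\label{main}
Let $2\mu<\nu\alpha^2$ and suppose that $\beta$ has no zero in $[a,b]$. For each
solution $\oz_i$ below put
$\ov_i:=r^{-1}\bigl(\alpha-\beta/(\oz_i+\mu)\bigr)$.

\emph{(a)} The equation $f(\zeta)=\beta^2$ on $[a,b]$ has exactly one solution
$\oz_1>-\mu$, and it has no other solution if $\beta^2>\eta$ on $[a,b]$. One has
$\oz_1\in C[a,b]\cap A_1$ and
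\begin{equation}\label{e1}
\Ph(\ov_1)=\min_{v\in\Leb^4}\Ph(v)
=\max_{\zeta\in A_1,\ \zeta>-\mu}\Pd(\zeta)=\Pd(\oz_1).
\end{equation}

\emph{(b)} If $\beta^2<\eta$ on $[a,b]$, there are two further solutions
$\oz_2,\oz_3\in C[a,b]\cap A_1$, with
$-\mu>\oz_2>\rho>\oz_3>-\frac12\nu\alpha^2$, and
\begin{gather}
\Ph(\ov_2)=\min_{\zeta\in A_1,\ \oz_3<\zeta<-\mu}\Pd(\zeta)=\Pd(\oz_2),
\label{e2}\\
\Ph(\ov_3)=\max_{\zeta\in A_1,\ \zeta<\oz_2}\Pd(\zeta)=\Pd(\oz_3).\label{e3}
\end{gather}

Each of the four extrema is attained at one point only.
\end{theorem}

The two cases of \cite[Prop.~4]{VZ} are $\beta^2>\eta$ and $0<\beta^2<\eta$, so
both are included.

\begin{proof}
Lemma~\ref{roots} gives the solutions $\oz_i$. They are continuous and never
equal to $-\mu$, so $\oz_i\in A_1$ and $\ov_i\in\Leb^4$. Since
$r\ov_i=u_{\oz_i}$, integration of (\ref{gap}) and (\ref{fac}) yields, for all
$v\in\Leb^4$ and $\zeta\in A_1$,
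\begin{align}
\Ph(v)-\Pd(\zeta)&=\pi\int_a^b
\bigl[\nu^{-1}(\zeta-\vs_{rv})^2+(\zeta+\mu)(rv-u_\zeta)^2\bigr]\,r\,dr,
\label{G}\\
\Ph(\ov_i)-\Pd(\zeta)&=\frac{\pi}{\nu}\int_a^b
(\zeta-\oz_i)^2\,\frac{\zeta+2\oz_i-3\rho}{\zeta+\mu}\,r\,dr.\label{F}
\end{align}
Taking $\zeta=\oz_i$ in (\ref{F}) gives $\Ph(\ov_i)=\Pd(\oz_i)$.

For $\zeta>-\mu$ both terms in the bracket of (\ref{G}) are non-negative, which
proves (\ref{e1}). The extremal points are unique because the first term is
$\nu^{-1}(\zeta-\oz_1)^2$ when $v=\ov_1$, and the second is
$(\oz_1+\mu)r^2(v-\ov_1)^2$ when $\zeta=\oz_1$.

By (\ref{third}), the fraction in the integrand of (\ref{F}) is negative when
$i=2$ and $\oz_3<\zeta<-\mu$, and positive when $i=3$ and $\zeta<\oz_2$. This
proves (\ref{e2}) and (\ref{e3}), with uniqueness.
\end{proof}

\section{Some comments on \cite[Th.~4]{GO} and \cite{VZ}}\label{s4}

\emph{Discussion of the ranges in (\ref{e2}) and (\ref{e3}).}
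In the region $\zeta<-\mu$ the fraction in (\ref{F}) changes sign exactly at
$3\rho-2\oz_i=-\mu-\nu(r\ov_i-\alpha)^2$. Hence the equalities (\ref{e2}) and
(\ref{e3}) remain true on the larger ranges
\[
3\rho-2\oz_2\le\zeta<-\mu\qquad\text{and}\qquad\zeta\le3\rho-2\oz_3,
\]
respectively. These new bounds are sharp. Indeed, if $\zeta\in A_1$ with
$\zeta<-\mu$ violates the bound on a set of positive measure and equals $\oz_i$
elsewhere, then (\ref{F}) has strictly the opposite sign.

\medskip
\emph{Discussion of the primal local extrema.}
The unknown in \cite{GO} is $g(r)=\int_a^rv$. With the $W^{1,4}$ topology
adopted in \cite{VZ}, \cite[Th.~4]{GO} asserts that $\ov_2$ is a local
minimizer and $\ov_3$ a local maximizer of $\Ph$ on $\Leb^4$. These claims are
refuted in \cite{VZ} by two separate constructions. Both refutations also follow
from the principle, due to Giner \cite{Gi}, that local minimizers of integral
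functionals are global. We include a proof of the case we need.

\begin{proposition}
Under the hypotheses of Theorem~\ref{main}, $\Ph$ has no local maximizer in
$\Leb^4$, and its only local minimizer is $\ov_1$. In particular, in case
\emph{(b)} neither $\ov_2$ nor $\ov_3$ is a local extremum point.
\end{proposition}

\begin{proof}
Let $v$ minimize $\Ph$ on a neighborhood $U$ of $v$, and let $w\in\Leb^4$. Since
$|w-v|^4$ is integrable, $[a,b]$ can be split into finitely many intervals $I_k$
so short that every $w_k:=v+(w-v)\chi_{I_k}$ lies in $U$. Then
\[
\Ph(w)-\Ph(v)=\sum\nolimits_k\bigl(\Ph(w_k)-\Ph(v)\bigr)\ge0 .
\]
So $v$ is a global minimizer, and $v=\ov_1$. In the same way a local maximizer
would be global, whereas $\Ph(n)\to\infty$ along the constant functions $n$.
Finally, the $\ov_i$ are distinct because the $\oz_i$ are distinct and
$\beta\ne0$.
\end{proof}

\emph{Discussion of the dual constraints.}
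The condition $\zeta\in A_1$ is absent from \cite[Th.~4]{GO}, and so is the
constraint $\zeta>-\mu$ when $\beta^2>\eta$. As shown in \cite{VZ}, both are
needed. To see this, choose $c\in(a,b)$ with $\beta(c)\ne0$ and let
$\varepsilon>0$ be small. The functions $-\mu+\varepsilon|r-c|$ and
$-\mu-\varepsilon|r-c|$ satisfy the inequality constraints in (\ref{e1}) and
(\ref{e2}), respectively, but are not in $A_1$. The constant $-\mu-\varepsilon$
is in $A_1$ and exceeds $-\frac12\nu\alpha^2$, but (\ref{hexp}) gives
\[
\Pd(-\mu-\varepsilon)=\frac{\pi}{\varepsilon}\int_a^b\beta^2\,r\,dr+O(1)
\to+\infty\qquad(\varepsilon\downarrow0).
\]

\medskip
\emph{Discussion of \cite[Th.~1]{VZ}.}
This result was not needed above, but it also comes from the two squares. Return
to a fixed $\sigma\in\R$ and arbitrary $\alpha,\mu,\nu>0$. When $\beta=0$,
extend $h$ continuously by $h(-\mu):=-\mu^2/(2\nu)$. The auxiliary function of
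\cite{VZ} is
\[
\Xi(u,\vs):=\tfrac12(\vs+\mu)u^2-(\sigma+\alpha\vs)u-\tfrac12\nu^{-1}\vs^2 .
\]
It splits (\ref{gap}) into two parts, the second for $\vs\ne-\mu$:
\begin{equation}\label{split}
p(u)-\Xi(u,\vs)=\frac{(\vs-\vs_u)^2}{2\nu},\qquad
\Xi(u,\vs)-h(\vs)=\frac{\vs+\mu}{2}(u-u_\vs)^2 .
\end{equation}
The six assertions of \cite[Th.~1]{VZ} can be grouped as follows.

\begin{proposition}
\emph{(i)} One has $p(u)=\Xi(u,\vs_u)=\max\Xi(u,\cdot)$. The value
$h(\vs)=\Xi(u_\vs,\vs)$ is the minimum of $\Xi(\cdot,\vs)$ if $\vs>-\mu$, and
its maximum if $\vs<-\mu$.

\emph{(ii)} The point $(u,\vs)$ is critical for $\Xi$ iff $\vs=\vs_u$ and
$p'(u)=0$. For $\vs\ne-\mu$ this holds iff $u=u_\vs$ and $h'(\vs)=0$, and the
last equation is equivalent to $f(\vs)=\beta^2$. At every critical point,
\[
f(\vs)=\beta^2,\qquad p(u)=\Xi(u,\vs)=h(\vs),\qquad p''(u)=3(\vs-\rho).
\]

\emph{(iii)} If $(\ou,\os)$ is critical and $\os>-\mu$, then
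\[
\Xi(\ou,\os)=\min_{u\in\R}p(u)=\max_{\vs>-\mu}h(\vs)
=\sup_{\vs\in\R}\inf_{u\in\R}\Xi(u,\vs).
\]
\end{proposition}

\begin{proof}
(i) is read from (\ref{split}).

(ii) By the first identity, $\partial_\vs\Xi=(\vs_u-\vs)/\nu$, and where this
vanishes $\Xi=p$ and $\partial_u\Xi=p'$. For $\vs\ne-\mu$ the second gives
$\partial_u\Xi=(\vs+\mu)(u-u_\vs)$, and where this vanishes $\Xi=h$ and
$\partial_\vs\Xi=h'$. In particular,
\[
h'(\vs)=\frac{\vs_{u_\vs}-\vs}{\nu}=\frac{\beta^2-f(\vs)}{2(\vs+\mu)^2}.
\]
Since $\Xi(u,-\mu)=\beta u-\mu^2/(2\nu)$, at a critical point with $\vs=-\mu$ we
have $\beta=0=f(-\mu)$ and $\Xi=h(-\mu)$. Lastly,
$p''(u)=\mu+\nu(u-\alpha)^2+\vs_u=3(\vs_u-\rho)$.

(iii) By (i) and (ii), for all $u,\vs\in\R$,
\[
p(u)\ge\Xi(u,\os)\ge h(\os)=p(\ou)\ge\Xi(\ou,\vs)\ge\inf\Xi(\cdot,\vs),
\]
and the last term equals $h(\vs)$ when $\vs>-\mu$.
\end{proof}

\section{Conclusions}\label{s5}

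\begin{itemize}
\item The corrected Gao--Ogden theorem, \cite[Prop.~4]{VZ}, follows from the
identity (\ref{gap}) and the position of the roots of one cubic.
\item Because the identity is exact, it also gives uniqueness of the extremal
points and the sharp bounds $3\rho-2\oz_i$ for the two non-global dual extrema.
\item The two primal local assertions of \cite[Th.~4]{GO} fail for a common
reason: on $\Leb^4$ every local extremum of $\Ph$ is global.
\end{itemize}

\begin{thebibliography}{9}

\bibitem{GO} D. Y. Gao, R. W. Ogden, Closed-form solutions, extremality and
nonsmoothness criteria in a large deformation elasticity problem, Z. Angew.
Math. Phys. 59 (2008), 498--517.

\bibitem{GS} D. Y. Gao, G. Strang, Geometric nonlinearity: Potential energy,
complementary energy, and the gap function, Quart. Appl. Math. 47 (1989),
487--504.

\bibitem{Gi} E. Giner, Local minimizers of integral functionals are global
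minimizers, Proc. Amer. Math. Soc. 123 (1995), 755--757.

\bibitem{Pe} G. Peyser, On the roots of the derivative of a polynomial with
real roots, Amer. Math. Monthly 74 (1967), 1102--1104.

\bibitem{VZ} M. D. Voisei, C. Z\u{a}linescu, A non-convex variational problem
appearing in a large deformation elasticity problem, arXiv:1202.3515 (2012).

\bibitem{VZ2} M. D. Voisei, C. Z\u{a}linescu, On D.Y. Gao and R.W. Ogden's
paper ``Multiple solutions to non-convex variational problems with implications
for phase transitions and numerical computation'', arXiv:1101.3534 (2011).

\bibitem{XSFX} Y. Xia, R.-L. Sheu, S.-C. Fang, W. Xing, Double well potential
function and its optimization in the $n$-dimensional real space -- Part II,
arXiv:1404.1963 (2014).

\end{thebibliography}
\end{document}
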